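\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\As}{\mathcal{A}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dec}{\mathrm{decCE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Dimension-Free Decision Calibration\\ for Nonlinear Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is decision calibrated if the agents who act on it can also trust its estimates of their losses. \citet{tang} studied agents who follow a quantal response and whose losses have bounded norm in a reproducing kernel Hilbert space (RKHS). They proved that any predictor can be made $\epsilon$-decision calibrated from $\tilde O(1/\epsilon^4)$ samples, with no increase in square loss and no dependence on the dimension. Their proof combines symmetrization, an entropy bound for Hilbert balls, and Dudley's chaining.

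We replace all three by one elementary exchange inequality, in the style of the contraction arguments of Meir--Zhang and Maurer. Its proof compares a maximizer with an independent copy and chooses between them by a single random sign. The only probabilistic theorem we import is the bounded differences inequality. We recover the full guarantee for the same algorithm, with explicit constants and better dependence on the norm bounds and the temperature.
\end{abstract}

\section{Introduction}

One predictive model often serves many decision makers. Each sees a prediction made from covariates $x$, chooses an action $a$ from a finite set $\As$, and pays a loss $\ell(a,y)$ once the outcome $y$ is known. The designer of the model usually knows only a class to which these losses belong.

What must the model satisfy for all of them to rely on it? \citet{zhao} proposed \emph{decision calibration}: when actions are chosen in response to the predictions, the predicted average loss should agree with the true one. Their theory treats losses that are linear in the outcome. A nonlinear loss can often be written as $\ell(a,y)=\ip{r_\ell(a)}{\phi(y)}$ for a feature map $\phi$, but the feature space may then have infinite dimension.

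\citet{tang} showed that this dimension costs nothing when decision makers follow a smooth best response. Their algorithm repeatedly finds a violation of decision calibration on a sample and corrects it. Nearly all of the analysis goes into showing that violations on the sample reflect violations in the population. In this paper we give a short and direct proof of that fact, and hence of their theorem.

\subsection{Our Results and Techniques}

Let $\beta$ be the inverse temperature of the smooth response, and let $R$ be the product of the norm bounds on losses and features. We prove the main theorem of \citet{tang}, which is Theorem~6.1 of their paper and is stated informally as their Theorem~1.3.\footnote{Theorem numbers and comparisons refer to the arXiv version of April 2025.}

\begin{theorem}[Informal Statement of Theorem~\ref{thm:main}]
Any predictor can be post-processed, in $O(R^2/\epsilon^2)$ rounds and from $\tilde O\big(|\As|^2R^4(1+\beta R)^2/\epsilon^4\big)$ samples, into a deterministic predictor that is $\epsilon$-decision calibrated under the smooth decision rule and has no larger square loss.
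\end{theorem}

Along the way we also prove their uniform convergence and auditing theorems (their Theorems~5.1 and~5.2).

\begin{theorem}[Informal Statement of Theorems~\ref{thm:uc} and~\ref{thm:erm}]
For a fixed bounded predictor, $\tilde O\big(|\As|^2R^2(1+\beta R)^2/\epsilon^2\big)$ samples suffice to estimate all violations of decision calibration to within $\epsilon/4$. If the decision calibration error is at least $\epsilon$, then the largest empirical violation is a true violation of size at least $\epsilon/2$.
\end{theorem}

The original proof first passes to the Rademacher complexity of the violations. It then covers $2|\As|$ Hilbert balls in data-dependent pseudometrics, using an imported entropy bound. Three Lipschitz lemmas turn the product of these covers into a cover of the violations, and a truncated Dudley integral finishes the estimate.

Our proof has two lemmas. The first differentiates the softmax and finds that the change in a violation at one sample is controlled by the largest change among $2|\As|$ inner products. The second uses this to exchange the sampling error of one sample for a random \emph{linear} function of the losses, without decreasing the expected maximum. After $n$ exchanges the whole error is linear, and Cauchy--Schwarz bounds it in any dimension.

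The shorter argument also gives a better bound. The leading term of the uniform deviation derived in Appendix~B of \citet{tang} is $|\As|^{3/2}\beta^2R^3\log(Rn)/\sqrt n$, while ours is $|\As|R(1+\beta R)/\sqrt n$. Their lower bound for deterministic best responses and their second, $\tilde O(1/\epsilon^6)$-sample algorithm are separate results, which we do not revisit.

\section{Related Work}

\paragraph{Calibration and Decision Making}
The closest work is \citet{tang}, which contains the only earlier proof of the theorem that we know. The algorithm in Section~\ref{sec:alg}, its square-loss analysis, and its kernel implementation are theirs; we include them so that our proof is complete. That style of algorithm goes back to multicalibration \citep{hkrr}, and was developed for decision calibration by \citet{zhao} and for weighted calibration by \citet{gopalan}. \citet{lu} handle nonlinear losses through finite-dimensional feature maps. More recently, \citet{noarov} obtained optimal sample bounds for deterministic predictors against finite or finitely covered families of tests. \citet{gao} audit softmax decision rules over a finite outcome space, with a sample bound that grows with the size of that space.

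\paragraph{Contraction Inequalities}
Replacing one summand at a time is the method by which \citet{meir} proved a form of the contraction inequality of \citet{lt}. \citet{maurer} extended it to functions of several variables, using one sign per coordinate and Khintchine's inequality. Our Lemma~\ref{lem:exchange} adapts this method, and its independent copy comes from classical symmetrization. One-step inequalities of a similar shape appear in the random playout method of \citet{rss}. Given Lemma~\ref{lem:lip}, symmetrization followed by Maurer's theorem would also yield Theorem~\ref{thm:uc} up to constants. Our lemma performs both steps at once, and it avoids Khintchine's inequality because it inspects only one sign. \citet{foster} prove a contraction inequality with better dependence on the number of coordinates, using chaining and fat-shattering dimension. Finally, the functions we study have the form of mixtures of experts, for which \citet{azran} gave data-dependent risk bounds.

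\section{Preliminaries}

\paragraph{Notations}
Let $\Ds$ be a distribution of pairs $z=(x,y)\in\Xs\times\Ys$. We write $\E$ for expectation and $\hat\E_D$ for the average over a dataset $D$. Let $\Hs$ be a separable RKHS on $\Ys$ with kernel $K$ and feature map $\phi(y)=K(y,\cdot)$, and let $B(\rho)$ be its closed ball of radius $\rho$ about the origin. All maps are assumed measurable.

\subsection{Loss Functions and Predictors}
We use the setting of \citet{tang}. Fix $R_1,R_2>0$, put $R=R_1R_2$, and assume $\phi(y)\in B(R_2)$ for all $y$. The class $\Ls_\Hs$ consists of all losses
\[
\ell(a,y)=\ip{r_\ell(a)}{\phi(y)},\qquad r_\ell(a)\in B(R_1)\text{ for each }a\in\As.
\]
A \emph{predictor} is a map $p:\Xs\to\Hs$. Its \emph{loss estimator} is $f_p(x,a,\ell)=\ip{r_\ell(a)}{p(x)}$, and its \emph{square loss} is $\Phi(p)=\E\|p(x)-\phi(y)\|^2$.

\subsection{Decision Rules and Decision Calibration}

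\begin{definition}[Smooth Optimal Decision Rule]
Fix $\beta>0$. Given $x$, a decision maker with loss $\ell'$ plays action $a$ with probability
\[
\tilde k_{p,\ell'}(x,a)=\frac{e^{-\beta f_p(x,a,\ell')}}{\sum_{b\in\As}e^{-\beta f_p(x,b,\ell')}}.
\]
\end{definition}

If these actions are scored by a loss $\ell$, the true loss exceeds the estimated loss by the \emph{gap}
\begin{equation}\label{eq:gap}
g^p_{\ell,\ell'}(x,y)=\sum_{a\in\As}\tilde k_{p,\ell'}(x,a)\,\ip{r_\ell(a)}{\phi(y)-p(x)}.
\end{equation}

\begin{definition}[Decision Calibration]
The decision calibration error of $p$ is
\[
\dec(p)=\sup_{\ell,\ell'\in\Ls_\Hs}\big|\E\, g^p_{\ell,\ell'}\big|.
\]
We call $p$ $\epsilon$-decision calibrated if $\dec(p)\le\epsilon$.
\end{definition}

In the notation of \citet{tang}, this says that $f_p$ is $(\Ls_\Hs,\tilde{\mathcal K}_{\Ls_\Hs},\epsilon)$-decision calibrated. Replacing $\ell$ by $-\ell$ negates the gap, so the absolute value may be dropped here and in Theorem~\ref{thm:uc} below.

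\section{Auditing of Decision Calibration by an Exchange Argument}\label{sec:audit}

Throughout this section we fix a predictor $p:\Xs\to B(R_2)$, so that every gap lies in $[-2R,2R]$. The original proof uses the same bound on $p$, and the algorithm will enforce it by projection.

\begin{theorem}[Uniform Convergence]\label{thm:uc}
Let $D$ consist of $n$ independent samples from $\Ds$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{\ell,\ell'\in\Ls_\Hs}\big|\hat\E_D\, g^p_{\ell,\ell'}-\E\, g^p_{\ell,\ell'}\big|
\le \frac{R}{\sqrt n}\Big(8|\As|(1+2\beta R)+\sqrt{8\ln(1/\delta)}\Big).
\]
\end{theorem}

Put $J=2|\As|$ and $L=2+4\beta R$. We identify a pair $(\ell,\ell')$ with the list $\theta=(\theta_1,\dots,\theta_J)\in B(R_1)^J$ of the vectors $r_\ell(a)$ followed by the vectors $r_{\ell'}(a)$. Write $g_\theta$ for its gap and $\mu(\theta)=\E_{z\sim\Ds}\,g_\theta(z)$ for the mean. Define vectors $v_j(z)\in B(R_2)$ by
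\[
v_j(z)=\tfrac12\big(\phi(y)-p(x)\big)\quad\text{for }j\le|\As|,
\qquad
v_j(z)=p(x)\quad\text{for }j>|\As|.
\]

\begin{lemma}\label{lem:lip}
For all $z$ and all $\theta,\tau\in B(R_1)^J$,
\[
|g_\theta(z)-g_\tau(z)|\le L\max_{j\le J}\big|\ip{\theta_j-\tau_j}{v_j(z)}\big|.
\]
\end{lemma}

\begin{proof}
Split the $J$ numbers $\ip{\theta_j}{v_j(z)}\in[-R,R]$ into a first half $u$ and a second half $s$. Then $g_\theta(z)=G(u,s):=2\sum_a q_au_a$, where $q_a=e^{-\beta s_a}/\sum_be^{-\beta s_b}$. We have
\[
\frac{\partial G}{\partial u_a}=2q_a,\qquad \frac{\partial G}{\partial s_a}=-\beta q_a(2u_a-G).
\]
Since $\sum_aq_a=1$ and $|2u_a-G|\le4R$, it follows that $\|\nabla G\|_1\le L$ on $[-R,R]^J$. Apply the mean value theorem.
\end{proof}

Now draw $z\sim\Ds$ and independent uniform signs $\sigma_1,\dots,\sigma_J\in\{\pm1\}$. We compare the sampling error $X$ of the point $z$ with a linear function $\Lambda$:
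\[
X(\theta)=g_\theta(z)-\mu(\theta),\qquad
\Lambda(\theta)=2L\sum_{j=1}^J\sigma_j\ip{\theta_j}{v_j(z)}.
\]

\begin{lemma}[Exchange]\label{lem:exchange}
For every finite nonempty $\Theta\subset B(R_1)^J$ and every fixed function $F:\Theta\to\R$,
\[
\E\max_\Theta\,(F+X)\le\E\max_\Theta\,(F+\Lambda).
\]
\end{lemma}

\begin{proof}
Let $\theta=\theta(z)$ maximize $F+X$, with ties broken in a fixed order. Let $\tau$ have the same law as $\theta$ and be independent of $(z,\sigma)$. Then $\E F(\theta)=\E F(\tau)$ and $\E\mu(\theta)=\E\mu(\tau)=\E g_\tau(z)$. Therefore
\begin{equation}\label{eq:copy}
\E\max_\Theta\,(F+X)=\E\left[\frac{F(\theta)+F(\tau)}2+g_\theta(z)-g_\tau(z)\right].
\end{equation}
Condition on $z$ and $\tau$. Let $j$ attain the maximum in Lemma~\ref{lem:lip}, and put $d=\ip{\theta_j-\tau_j}{v_j(z)}$. Choose $\xi=\theta$ if $\sigma_j=\operatorname{sign}(d)$ and $\xi=\tau$ otherwise, where $\operatorname{sign}(0)=1$. Then $\E_\sigma[\sigma_j\ip{\xi_j}{v_j(z)}]=|d|/2$. The other terms of $\Lambda(\xi)$ have mean zero, because $\xi$ depends on no other sign. Hence
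\[
\E_\sigma\max_\Theta\,(F+\Lambda)\ \ge\ \E_\sigma\big[F(\xi)+\Lambda(\xi)\big]\ =\ \frac{F(\theta)+F(\tau)}2+L|d|.
\]
By Lemma~\ref{lem:lip}, this is at least the bracket in \eqref{eq:copy}. Average over $z$ and $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Give each sample $z_i$ its own signs $\sigma_{i1},\dots,\sigma_{iJ}$, and let $(X_i,\Lambda_i)$ be the resulting independent copies of $(X,\Lambda)$. Fix a finite $\Theta$. For $i=1,\dots,n$ in turn, replace $X_i$ by $\Lambda_i$: condition on the other pairs and apply Lemma~\ref{lem:exchange} with $F=\sum_{k<i}\Lambda_k+\sum_{k>i}X_k$. This gives the first inequality in
\begin{equation}\label{eq:linear}
\E\max_\Theta\sum_{i=1}^nX_i
\ \le\ \E\max_\Theta\sum_{i=1}^n\Lambda_i
\ \le\ 2LR_1\sum_{j=1}^J\E\Big\|\sum_{i=1}^n\sigma_{ij}v_j(z_i)\Big\|
\ \le\ 2LJR\sqrt n.
\end{equation}
The second is Cauchy--Schwarz. The third holds because $\E\|\sum_i\sigma_{ij}v_j(z_i)\|^2=\sum_i\E\|v_j(z_i)\|^2\le nR_2^2$.

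The quantity to be bounded is $\Delta=\frac1n\sup_\theta\sum_iX_i(\theta)$, with the supremum over all of $B(R_1)^J$. Each $X_i$ is bounded, and is continuous by Lemma~\ref{lem:lip}. Letting $\Theta$ increase to a countable dense set in \eqref{eq:linear} therefore gives
\[
\E\Delta\le \frac{2LJR}{\sqrt n}=\frac{8|\As|R(1+2\beta R)}{\sqrt n}.
\]
Changing one sample moves $\Delta$ by at most $4R/n$. By the bounded differences inequality (Lemma~\ref{lem:mcd}), $\Delta\le\E\Delta+R\sqrt{8\ln(1/\delta)/n}$ with probability at least $1-\delta$.
\end{proof}

The bound in Theorem~\ref{thm:uc} is at most $\epsilon/4$ once the sample size reaches
\begin{equation}\label{eq:n}
n(\epsilon,\delta):=\left\lceil\frac{16R^2}{\epsilon^2}\Big(8|\As|(1+2\beta R)+\sqrt{8\ln(1/\delta)}\Big)^2\right\rceil.
\end{equation}
This reduces auditing to empirical risk minimization (ERM).

\begin{definition}[Auditing]\label{def:audit}
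An $\epsilon$-auditor is an algorithm that receives samples from $\Ds$ and, if $\dec(p)\ge\epsilon$, returns with probability at least $1-\delta$ a pair $\ell,\ell'\in\Ls_\Hs$ with $|\E\, g^p_{\ell,\ell'}|\ge\epsilon/2$.
\end{definition}

\begin{theorem}[Auditing by ERM]\label{thm:erm}
On a dataset $D$ of at least $n(\epsilon,\delta)$ samples, maximizing $\hat\E_D\,g^p_{\ell,\ell'}$ over $\ell,\ell'\in\Ls_\Hs$ is an $\epsilon$-auditor.
\end{theorem}

\begin{proof}
A maximizer exists, because the objective is continuous and depends only on the projections of the $\theta_j$ onto the finite-dimensional span of the $v_j(z_i)$. Suppose $\dec(p)\ge\epsilon$. On the event of Theorem~\ref{thm:uc}, the maximum is at least $3\epsilon/4$, so the maximizer has true gap at least $\epsilon/2$.
\end{proof}

\section{The Decision Calibration Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is \texttt{DimFreeDeCal} of \citet{tang}. We have made the sampling explicit, projected the input, and written the stopping test in terms of the sample. Here $\pi$ is the nearest-point projection onto $B(R_2)$. Since this ball is convex and contains every $\phi(y)$, applying $\pi$ to a predictor never increases its square loss.

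\begin{algorithm}[ht]
\caption{\texttt{DimFreeDeCal} \citep{tang}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A predictor $p:\Xs\to\Hs$, a tolerance $\epsilon$, and a failure probability $\delta$.
\STATE Set $p_0=\pi\circ p$, $\ T=\lceil16R^2/\epsilon^2\rceil$, and $\eta=\epsilon/(2R_1^2)$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh dataset $D_t$ of $n(\epsilon,\delta/T)$ samples.
\STATE Take any $\ell_t,\ell_t'\in\Ls_\Hs$ with $\hat\E_{D_t}\,g^{p_t}_{\ell_t,\ell'_t}>3\epsilon/4$. If there is no such pair, stop and output $p_t$.
\STATE For each $a$, let $h_{ta}=\hat\E_{D_t}\big[\tilde k_{p_t,\ell_t'}(x,a)\,(\phi(y)-p_t(x))\big]$.
\STATE Define $\ell_t^*\in\Ls_\Hs$ by $r_{\ell_t^*}(a)=R_1h_{ta}/\|h_{ta}\|$, or $r_{\ell_t^*}(a)=0$ if $h_{ta}=0$.
\STATE Set $p_{t+1}=\pi\circ(p_t+\eta w_t)$, where $w_t(x)=\sum_a\tilde k_{p_t,\ell_t'}(x,a)\,r_{\ell_t^*}(a)$.
\ENDFOR
\STATE Output $p_T$.
\end{algorithmic}
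\end{algorithm}

If $\epsilon>2R$, then $\pi\circ p$ is already $\epsilon$-decision calibrated, so we assume $\epsilon\le 2R$.

\begin{theorem}\label{thm:main}
Let $p:\Xs\to\Hs$ be any predictor, $0<\epsilon\le2R$, and $\delta\in(0,1)$. Algorithm~\ref{alg} runs for at most $T=\lceil16R_1^2R_2^2/\epsilon^2\rceil$ rounds and uses at most
\[
T\cdot n(\epsilon,\delta/T)=O\left(\frac{R^4}{\epsilon^4}\Big(|\As|^2(1+\beta R)^2+\log\frac T\delta\Big)\right)
\]
samples. With probability at least $1-\delta$, its output $p'$ satisfies $\dec(p')\le\epsilon$ and $\Phi(p')\le\Phi(p)$.
\end{theorem}

\begin{proof}
The sample count follows from \eqref{eq:n}. Each $p_t$ takes values in $B(R_2)$ and is fixed before $D_t$ is drawn. By Theorem~\ref{thm:uc} and a union bound, with probability at least $1-\delta$, every empirical gap in every round is within $\epsilon/4$ of its mean. Assume this event. If the algorithm stops in line~4 of round $t$, then $\dec(p_t)\le3\epsilon/4+\epsilon/4=\epsilon$.

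If it does not stop in round $t$, then by Cauchy--Schwarz
\begin{equation}\label{eq:star}
\hat\E_{D_t}\,g^{p_t}_{\ell_t^*,\ell_t'}=R_1\sum_a\|h_{ta}\|\ \ge\ \Big|\sum_a\ip{r_{\ell_t}(a)}{h_{ta}}\Big|=\big|\hat\E_{D_t}\,g^{p_t}_{\ell_t,\ell_t'}\big|.
\end{equation}
The right side exceeds $3\epsilon/4$, so $\E\,g^{p_t}_{\ell_t^*,\ell_t'}>\epsilon/2$. By \eqref{eq:gap}, $g^{p_t}_{\ell_t^*,\ell_t'}(x,y)=\ip{w_t(x)}{\phi(y)-p_t(x)}$. Since $\|w_t(x)\|\le R_1$,
\begin{equation}\label{eq:drop}
\Phi(p_{t+1})\le\Phi(p_t+\eta w_t)\le\Phi(p_t)-2\eta\,\E\,g^{p_t}_{\ell_t^*,\ell_t'}+\eta^2R_1^2.
\end{equation}
Thus each update lowers $\Phi$ by more than $\eta\epsilon-\eta^2R_1^2=\epsilon^2/(4R_1^2)$. As $\Phi(p_0)\le4R_2^2$, a run of $T$ updates would make $\Phi$ negative. The algorithm therefore stops in line~4, and its output satisfies $\Phi(p')\le\Phi(p_0)\le\Phi(p)$.
\end{proof}

\paragraph{Other Stopping Rules}
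\citet{tang} write their loop with the population test $\dec(p_t)>\epsilon$. The proof covers that version too: on the event above, this test guarantees that line~4 finds a pair, and the bound on the number of updates is unchanged.

An arbitrary $\epsilon$-auditor also suffices. Take $T=\lfloor64R^2/\epsilon^2\rfloor+1$, $\eta=\epsilon/(4R_1^2)$, and datasets of size $n(\epsilon/2,\delta/(2T))$, and call the auditor with failure probability $\delta/(2T)$. With probability at least $1-\delta$, all calls succeed and all empirical gaps are accurate to $\epsilon/8$. Stop unless the auditor returns a pair whose empirical gap is at least $3\epsilon/8$ in absolute value. On stopping, Definition~\ref{def:audit} gives $\dec(p_t)<\epsilon$. Otherwise \eqref{eq:star} gives a true gap of at least $\epsilon/4$, and \eqref{eq:drop} gives a decrease of at least $\epsilon^2/(16R_1^2)$, which cannot happen $T$ times.

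\paragraph{Implicit Patching}
Suppose, as in \citet{tang}, that the input is given as $p(x)=\sum_{i=1}^{N_0}\alpha_i(x)\phi(y_i)$. Append all sampled outcomes to the list of the $y_i$, for a total of $N$ points. The algorithm only adds and rescales vectors, so every $h_{ta}$, $r_{\ell_t^*}(a)$ and $p_t(x)$ has the form $\sum_ic_i\phi(y_i)$. The norms and estimated losses it needs are
\[
\Big\|\sum_ic_i\phi(y_i)\Big\|^2=\sum_{i,j}c_ic_jK(y_i,y_j),
\qquad
\Big\langle r_\ell(a),\sum_ic_i\phi(y_i)\Big\rangle=\sum_ic_i\,\ell(a,y_i).
\]
Store each $\ell_t'$ and the coefficients of each $r_{\ell_t^*}(a)$. The coefficients of $p_t(x)$ at any $x$ are then obtained by replaying the first $t$ updates. Given an oracle for line~4, both training and prediction take $\mathrm{poly}(N,T,|\As|)$ arithmetic operations and evaluations of the kernel, the losses and the $\alpha_i$.

\appendix
\section{A Useful Lemma}

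\begin{lemma}[Bounded Differences; \citealp{mcd}]\label{lem:mcd}
Let $\Delta$ be a real function of $n$ independent random variables, and suppose that changing any one of them changes $\Delta$ by at most $c$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta\le\E\Delta+c\sqrt{\tfrac n2\ln(1/\delta)}.
\]
\end{lemma}

\end{document}
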